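# The Cost of Replacing a Probabilistic Language Learner by a Team

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma showed that, for identification of languages from positive data, a probabilistic machine with success probability $1/r$, $r\ge2$, cannot in general be replaced by a team of $rk$ machines of which $k$ succeed. This paper shows that the number of extra machines required grows as a power of $k$. For $r\geq 3$, even $r(k+\sqrt k/400)$ machines do not suffice. For every real $p\le 1/2$, replacing success probability $p$ requires $k/p+\Omega(k^{1/5})$ machines. Both bounds survive any fixed number of anomalies in the team's grammars. In the other direction, $k/p+O(k^{2/3})$ machines always suffice.

The gap at probability $1/2$ vanishes when the number of anomalies is finite but unbounded: four machines, two of them successful, are then enough. This answers a question of Jain and Sharma in the negative.

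*Key words:* inductive inference, team learning, probabilistic learning.

## 1 Introduction

A team of $l$ learning machines, of which $k$ must succeed, can be imitated by one probabilistic machine with success probability $k/l$. For identification of functions in the limit, Pitt [11] and Pitt and Smith [12] established the converse. The main result of Jain and Sharma [9, Corollary 13] is that the converse fails for languages:

$$(\forall r\ge2)\Big[\mathbf{Prob}^{1/r}\mathbf{TxtEx}-\bigcup_k\mathbf{Team}^k_{rk}\mathbf{TxtEx}\neq\emptyset\Big].$$

This leaves open whether a bounded number of extra machines would close the gap. The contributions of this paper are as follows.

(a) For $p\le1/3$, a team with $k$ successful members needs $\Omega(\sqrt k/p)$ machines beyond $k/p$ (Theorem 3). For $1/3<p\le1/2$ it needs $\Omega(k^{1/5})$ (Theorem 2). For each $p$, one class of languages witnesses the bound for all $k$ in question.

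(b) For every $p>0$, $O(k^{2/3})$ extra machines suffice (Theorem 1).

(c) Jain and Sharma ask, after their Theorem 14, whether their separations extend to teams allowed finitely many anomalies. The extension is false (Theorem 4).

Section 2 discusses the results and earlier work. Sections 3 and 4 fix notation and definitions. Section 5 contains the proofs.

## 2 Discussion

Let $\lambda_p(k)$ be the least $l$ with $\mathbf{Prob}^p\mathbf{TxtEx}\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}$. The theorem of [9] gives $\lambda_{1/r}(k)\ge rk+1$; see also the survey of Ambainis [2]. We know of no published lower bound on $\lambda_p(k)-k/p$ that grows with $k$. For fixed $p$, our results give

$$\Omega(k^{1/2})\le\lambda_p(k)-k/p\le O(k^{2/3})\qquad(0<p\le1/3),$$

$$\Omega(k^{1/5})\le\lambda_p(k)-k/p\le O(k^{2/3})\qquad(1/3<p\le1/2).$$

Thus the number of extra machines is $k^{\Theta(1)}$. We do not determine the exact exponent.

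Informally, a probabilistic machine can divide its weight among competing languages in any proportion, whereas a team must round to whole grammars. A grammar cannot withdraw an element, so rounding errors can be made permanent. The lower bounds make many such errors accumulate in one direction.

The diagonalizations use stabilizing sequences, due to Blum and Blum [4]. From the proof of [9, Theorem 12] we take two ideas: watching the machines that appear most stable, and shrinking a set of spoiled grammars with the help of temporary conjectures. Lemma 5(b) is a quantitative form of the latter. In Lemma 8, the use of participants with equal imbalance and a quadratic potential comes from lower bounds for the carpool problem; see Ajtai et al. [1].

The closest relatives of Lemma 1 concern enumeration of sets by probabilistic machines. Solovay [14], using a game of Martin, and Shekhovtsov, Vereshchagin, and Zakharov [13] obtain a short deterministic description for each set of large probability. For teams we need a number of grammars nearly proportional to that probability.

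In Theorem 4, the constant $12/25$ and the numerical rule for dividing grammars among branches come from Popperian finite identification of functions [3, 5]. Two out of four machines also match probability $1/2$ in finite identification of functions [10]. For languages there is a further difficulty: a grammar cannot recognize whether the machines it consults have converged.

## 3 Notation

$N$ is the set of natural numbers, $|S|$ is the cardinality of $S$, and $\langle\cdot,\cdot\rangle$ is a computable pairing function. $W_g$ is the r.e. language with grammar $g$, and $W_{g,z}$ is the finite part enumerated in $z$ steps. We write $L=^aL'$ if the two languages differ in at most $a$ elements, and $L=^*L'$ if they differ finitely.

$T'$ is the halting problem relative to $T$. We use the limit lemma in the following form. For every oracle algorithm there is a machine that, fed the initial segments of $T$, converges to the algorithm's output with oracle $T'$ whenever that output exists.

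We also use two classical facts.

* *Dilworth's theorem* [6]. A finite partial order whose antichains have at most $d$ elements is a union of at most $d$ chains.
* *Hall's theorem* [8], *fractional form.* Let $(S_h)$ be a finite family of subsets of a finite set with nonnegative rational weights $w_i$. Suppose $|\{h\mid S_h\subseteq D\}|\le w(D)$ for every $D$. Then there are $\pi(h,i)\ge0$, zero for $i\notin S_h$, with $\sum_i\pi(h,i)=1$ and $\sum_h\pi(h,i)\le w_i$.

## 4 Definitions

### 4.1 Language Identification

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. A *machine* computes a total map from finite sequences to grammars.

**Definition 1** [7, 9] Let $a\in N\cup\{*\}$. A machine $\mathbf{TxtEx}^a$-*identifies* a text $T$ if its outputs on the initial segments $T[n]$ converge to some $g$ with $W_g=^a\mathrm{content}(T)$.

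We omit $a$ when it is $0$, and "identifies" alone refers to that case.

**Definition 2** [4] A sequence $\sigma$ *stabilizes* $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ of $\sigma$ with content in $L$.

### 4.2 Team Identification

**Definition 3** [9] $\mathcal L\in\mathbf{Team}^k_l\mathbf{TxtEx}^a$ if there are $l$ machines such that each text for each member of $\mathcal L$ is $\mathbf{TxtEx}^a$-identified by at least $k$ of them.

### 4.3 Probabilistic Identification

**Definition 4** [11] $\mathcal L\in\mathbf{Prob}^p\mathbf{TxtEx}$ if some machine with a fair coin identifies each text for each member of $\mathcal L$ with probability at least $p$.

By delaying conjectures, we may assume that the number of coin flips used on $T[n]$ is computably bounded.

## 5 Results

### 5.1 Simulation of Probabilistic Machines by Teams

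**Theorem 1** *For every probabilistic machine $\mathbf P$ and every $l\ge1$ there is a team of $l$ machines with the following property. If $\mathbf P$ identifies a text with probability $p$, then at least $pl-4l^{2/3}$ members identify that text.*

**Corollary 1** *For each $p>0$, $\lambda_p(k)\le k/p+O(k^{2/3})$.*

The proof rests on a rounding lemma.

**Lemma 1** *Let grammars $g_1,\dots,g_r$ have positive rational weights $w_i$ whose sum is an integer $\kappa$. One can compute a list of $\kappa$ grammars such that every language $L$ is enumerated by at least $w(\{i\mid W_{g_i}=L\})-\sqrt\kappa$ of them.*

PROOF. For each new grammar $h$ we maintain sets $K_h\subseteq S_h\subseteq\{1,\dots,r\}$ with $w(K_h)\ge\sqrt\kappa$. Initially both are the whole index set. The invariants are:

1. Everything enumerated by $h$ lies in $W_{g_i}$ for all $i\in S_h$.
2. $|\{h\mid S_h\subseteq D\}|\le w(D)$ for every $D$.
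3. If $K_h\cap K_{h'}\neq\emptyset$, then $S_h$ and $S_{h'}$ are comparable under inclusion.

Say that $h$ *crosses* $C$ if $S_h$ meets $C$ and $S_h\not\subseteq C$. At successive stages we examine the sets $C$ with $w(C)\ge\sqrt\kappa$ in rotation. The set $C$ examined at stage $z$ *fires* if both of the following hold.

(a) $W_{g_i,z'}\subseteq W_{g_j,z}$ for all $i,j\in C$, where $z'$ is the stage at which $C$ last fired (or $0$).

(b) Everything enumerated so far by grammars crossing $C$ lies in $\bigcap_{i\in C}W_{g_i,z}$.

When $C$ fires we take three steps.

*Step 1.* Replace $S_h$ by $S_h\cup C$ for each crossing $h$. This operation preserves inclusions between the sets $S_h$, and hence, using (b), all three invariants. Every $S_h$ that meets $C$ is now comparable with $C$.

*Step 2.* Take $\pi$ from Hall's theorem. As the total weight is $\kappa$, we have $\sum_h\pi(h,i)=w_i$. Put $\alpha_h=\sum_{i\in C}\pi(h,i)$.

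By invariant 3, an antichain among the $S_h$ has pairwise disjoint sets $K_h$, so it has at most $\sqrt\kappa$ members. Partition the crossing grammars into at most $\sqrt\kappa$ chains. Traverse each chain from larger sets to smaller ones, and select $h$ whenever adding $\alpha_h$ raises the integer part of the running sum. For each selected $h$, set $S_h=K_h=C$.

The selection loses less than $1$ on each chain. So at least $w(C)-\sqrt\kappa$ grammars now have $S_h\subseteq C$.

Invariants 1 and 3 persist. Invariant 2 needs checking only for $D\supseteq C$. In terms of the sets before selection, those $h$ with $S_h\not\subseteq D$ form an initial segment of each chain. The new count for $D$ is therefore at most

$$|\{h\mid S_h\subseteq D\}|+\sum_{S_h\not\subseteq D}\alpha_h\le\sum_h\sum_{i\in D}\pi(h,i)=w(D).$$

*Step 3.* Enumerate $\bigcap_{i\in C}W_{g_i,z}$ into every $h$ with $S_h\subseteq C$.

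Now fix $L$ and let $C=\{i\mid W_{g_i}=L\}$. We may assume $w(C)\ge\sqrt\kappa$. By (a), a set containing grammars for two different languages fires only finitely often. So after some stage $z_0$, every firing set is contained in $C$ or disjoint from $C$.

From then on, each of the properties $S_h\subseteq C$ and $S_h\cap C=\emptyset$ is permanent, and a grammar receives no elements while it crosses $C$. By invariant 1, the finite contents of the crossing grammars lie in $L$. Hence (b) eventually holds permanently for $C$, and $C$ fires infinitely often.

After its first firing beyond $z_0$, at least $w(C)-\sqrt\kappa$ grammars have $S_h\subseteq C$ forever. By Step 3 and invariant 1, they enumerate exactly $L$. ∎

PROOF OF THEOREM 1. The probability that $\mathbf P$ converges to $g$ on $T$ is

$$\mu(g)=\sup_u\inf_{v\ge u}\Pr[\mathbf P\text{ outputs }g\text{ on each of }T[u],\dots,T[v]].$$

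With oracle $T'$ this can be approximated from below, uniformly in $g$. So we can list pairs $(g,\rho)$, with $\rho$ a positive rational, whose weights $\rho$ for each $g$ add up to $\mu(g)$.

Let $d=\lfloor l^{1/3}\rfloor$ and $\kappa=\lfloor l/d\rfloor$. Cut the list into consecutive blocks of weight $1/d$, splitting pairs where necessary. At most $d$ blocks are completed, and weight at most $1/d$ lies outside them.

Multiply the weights by $d\kappa$ and apply Lemma 1 to each completed block. For $j\le d$ and $i\le\kappa$, the limit lemma gives a machine that converges to the $i$-th grammar for block $j$ whenever that block is completed. Add arbitrary machines to make $l$ in all. The number of successful members is at least

$$d\kappa(p-1/d)-d\sqrt\kappa\ \ge\ pl-d-\kappa-d\sqrt\kappa\ \ge\ pl-4l^{2/3}.\qquad∎$$

### 5.2 Diagonalization Tools

Fix $k\ge1$, $n\ge2k$, and a team of $l\ge k$ machines. A *construction* is an algorithm that maintains $n$ *slots*. Each slot contains a grammar whose enumeration the construction controls. To *renew* a slot is to replace its grammar by a new one that has enumerated nothing.

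The construction *wins* if there is a language $L$ such that:

* at least $2k$ slots are renewed only finitely often and end with grammars for $L$;
* some text for $L$ is identified by fewer than $k$ members of the team.

**Lemma 2** *Let $\mathcal P$ be a set of triples $(k,n,l)$ with $2k/n\ge p$. Suppose one algorithm produces a winning construction from any triple in $\mathcal P$ and any team of $l$ machines. Then some $\mathcal L\in\mathbf{Prob}^p\mathbf{TxtEx}$ lies outside $\mathbf{Team}^k_l\mathbf{TxtEx}^a$ for all $(k,n,l)\in\mathcal P$ and $a\in N$. If all triples have the same $k$ and $n$, then also $\mathcal L\in\mathbf{Team}^{2k}_n\mathbf{TxtEx}$.*

PROOF. Let $e$ code a triple in $\mathcal P$, a number $a$, and a team of $l$ machines. For any $L$ put

$$L^{(e)}=\{\langle0,e\rangle\}\cup\{\langle x+1,y\rangle\mid x\in L,\ y\in N\}.$$

Modify each machine of the team as follows. Translate the input text for $L$ into a text for $L^{(e)}$, and run the machine on that. Replace each conjecture $g$ by a grammar for

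$$\{x\mid\langle x+1,y\rangle\in W_g\text{ for more than }a\text{ values of }y\}.$$

If the original machine $\mathbf{TxtEx}^a$-identifies the translated text, the modified one identifies the input text.

Let $L_e$ be a language with which the construction wins against the modified team, and let $\mathcal L$ consist of all the languages $L_e^{(e)}$. The team coded by $e$ fails on $L_e^{(e)}$.

The $i$-th learner for $\mathcal L$ reads $e$ from its input and runs the construction for as many steps as the input is long. It outputs a grammar for $(W_g)^{(e)}$, where $g$ is then in slot $i$. At least $2k$ of the learners $1,\dots,n$ succeed. A probabilistic machine reads $n$ from $e$ and chooses $i\le n$ uniformly, by rejection sampling. ∎

All constructions below are uniform in this sense. They are built from nested procedures, each working under a guess about the team.

**Definition 5** A *frame* consists of:

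* a set $A$ of $2k$ *active* slots, and a disjoint set of $s$ *spare* slots;
* sets of machines $Z\subseteq Y$ with $|Z|=k$ and $|Y|=k+t$, and a grammar $g_{\mathbf M}$ for each $\mathbf M\in Z$;
* a finite sequence $\sigma$, and a finite set $F$ of numbers occurring neither in $\sigma$ nor in an active slot.

Its *slack* is $s$ and its *advantage* is $t-s/2$. The frame is *true* if, on every text that extends $\sigma$ and avoids $F$, each $\mathbf M\in Z$ converges to $g_{\mathbf M}$ and no machine outside $Y$ succeeds.

A *procedure* in a frame may enumerate numbers outside $F$ into active and spare slots, and may renew spare slots. It is *sound* if the construction wins whenever the frame is true and the procedure runs forever without interruption.

We can *force* a condition if some sound procedure halts only when the condition holds. We can *win* if some sound procedure never halts. In particular, we can win if we can force something impossible. A slack $s\ge0$ is *$\gamma$-good* if we can win in every frame with slack $s$ and advantage less than $\gamma$. Slack $0$ is vacuously $0$-good.

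A *marker* is a number chosen larger than all numbers that have so far appeared in slots or frames. A machine $\mathbf M\in Z$ *holds* a marker once the marker has been observed in $W_{g_{\mathbf M}}$. It is *trapped* in $S\subseteq A$ if it holds a marker that occurs neither in $\sigma$ nor in a slot of $A-S$.

If every member of $Q\subseteq Z$ is trapped in $S$, we call $(S,Q)$ a *trap*. Its *size* is $|S|$ and its *excess* is $|Q|-|S|/2$. We allow $S=\emptyset$.

**Descent.** Let $S\subseteq A$ with $|S|\le s$, and let $Q\subseteq Z$. The *descent with $(S,Q)$* gives up the slots in $S$ in exchange for the machines in $Q$.

Let $X$ be the set of numbers now in $\sigma$ or in slots of $A-S$. Let $F'$ consist of $F$ and all existing markers outside $X$. Renew a set $G$ of $|S|$ spare slots, and put $A'=(A-S)\cup G$.

If $|Q|>t$, enumerate $X$ into all slots of $A'$ and idle forever. Otherwise arrange $Y-Z$ in a queue, choose an extension $\sigma'$ of $\sigma$ with content $X$, and run the following loop.

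1. Enumerate $\mathrm{content}(\sigma')$ into all slots of $A'$. Let $H$ be the first $|Q|$ machines in the queue, and set $g_{\mathbf M}=\mathbf M(\sigma')$ for $\mathbf M\in H$.
2. Form the *subframe* given by $A'$, the remaining spare slots, the sets $(Z-Q)\cup H\subseteq Y-Q$, the sequence $\sigma'$, and $F'$. Run a prescribed inner procedure in it, and halt if that procedure halts.
3. In parallel, search for $\mathbf M\in H$ and an extension $\tau$ of $\sigma'$ avoiding $F'$ with $\mathbf M(\tau)\ne\mathbf M(\sigma')$. If they are found, abort the inner procedure and move $\mathbf M$ to the back of the queue. Replace $\sigma'$ by $\tau$ followed by the current contents of the slots of $A'$, and return to step 1.

The subframe has slack $s-|S|$. Its advantage is the old advantage minus $(|Q|-|S|/2)$.

**Lemma 3** *A descent changes no slot of $S$ and enumerates no previously existing marker outside $X$. It is sound if the inner procedure is sound and each $\mathbf M\in Q$ is trapped in $S$ or satisfies $X\not\subseteq W_{g_{\mathbf M}}$.*

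PROOF. The first assertion follows from the choice of $A'$ and $F'$.

Suppose the frame is true and the descent runs forever. Members of $Q$ fail on every text that extends $\sigma$, contains $X$, and avoids $F'$. If $|Q|>t$, then $|Y-Q|<k$ and we win with $L=X$. If the loop restarts only finitely often, the last subframe is true and the inner procedure wins.

Otherwise, the sequences $\sigma'$ form a text $T$ whose content is enumerated by every slot of $A'$. A machine that converges on $T$ is moved only finitely often. The machines moved only finitely often eventually precede all others in the queue. There are fewer than $|Q|$ of them, since otherwise the restarts would stop. So fewer than $|Z-Q|+|Q|=k$ machines identify $T$. ∎

A construction begins with the same loop, taking $X=F'=\emptyset$, any $2k$ slots as $A'$, and all $l$ machines in the queue. The first $k$ machines in the queue form both $H$ and the set $Z$ of the first frame. By the same argument, the construction wins if we can win in frames of slack $n-2k$ and advantage $l-n/2$.

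**Lemma 4** *Consider a frame with slack $s$ and advantage at most $\gamma+\eta$.*

*(a) If there is a trap $(S,Q)$ of excess greater than $\eta$, and $s-|S|$ is $\gamma$-good, then we can win.*

*(b) Let $\emptyset\neq C\subseteq A$, and suppose $s-2k+|C|$ is $\gamma$-good. We can force $q=\max(0,\lceil|C|/2-\eta\rceil)$ machines, none previously trapped in $A-C$, to hold a new marker that lies in no slot of $A-C$.*

PROOF. For (a), descend with $(S,Q)$.

For (b), enumerate a new marker $x$ into the slots of $C$. Let $K$ be the growing set of members of $Z$ that hold $x$ and were not trapped in $A-C$ at the start. While $|K|<q$, descend with $(A-C,Z-K)$. A subframe has advantage at most $\gamma+\eta+|K|-|C|/2<\gamma$, so we run a winning procedure in it.

Restart the descent whenever $K$ grows. When $|K|\ge q$, select $q$ members and halt. If this never happens, the last descent satisfies Lemma 3. ∎

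We call the procedure in (b) a *request* for $C$, and the selected machines its *servers*. They form a trap in $C$ of excess at least $-\eta$.

A request changes no active slot outside $C$. By Lemma 3, it does not spread a marker that was absent from $\sigma$ and from $C$. Hence a machine trapped in $D$ is afterwards trapped in $D\cup C$, and is still trapped in $D$ if $D\cap C=\emptyset$. In particular, successive requests for disjoint sets have disjoint sets of servers.

**Lemma 5** *(a) Let $(D,Q)$ and $(D',Q')$ be traps with $D\cap D'=\emptyset$ and $Q\cap Q'=\emptyset$. Suppose $C\subseteq D\cup D'$ is requested and has servers $K$. Then $(D\cup C,Q\cup K)$ and $(D'\cup C,Q'\cup K)$ are traps. Their total excess is at least that of $(D,Q)$, $(D',Q')$, and $(C,K)$ together.*

*(b) Let a frame have slack $2k+b$, with $b\ge0$, and advantage at most $\eta$. Suppose there is a trap of size $d$ and excess $f$, where $b<d$ and $2b\le d\le k+b$. For any $x,y\in N$ with $x+y=d-2b$, we can force two traps of sizes $x$ and $y$ with total excess at least $f-2\eta$.*

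PROOF. (a) The sizes add up to $|D|+|D'|+|C|$, and each member of $K$ is new to at least one of $Q,Q'$.

(b) Descend with the given trap. This activates $d$ new slots and brings in a set $H$ of $d/2+f$ machines. The subframe has slack $2k+b-d$ and advantage at most $\eta-f$.

In the subframe, choose disjoint sets $C_1,C_2$ of size $d-b$ containing $x$ and $y$ old slots respectively. This uses all $d$ new slots and $d-2b\le2k-d$ old ones. Request both sets, using the fact that slack $0$ is $0$-good. The number of servers outside $H$ is at least

$$2\Big(\frac{d-b}2-\eta+f\Big)-\Big(\frac d2+f\Big)=\frac{x+y}2+f-2\eta.$$

Now halt the descent. In the original frame, these servers are trapped in $C_1\cap A$ and $C_2\cap A$ respectively. ∎

**Lemma 6** *The slack $k$ and every slack $s\ge4k/3$ are $0$-good.*

PROOF. We show by induction on $s+t$ that we can win in a frame with such a slack and negative advantage. The advantage is at most $-1/2$, so we use Lemmas 4 and 5 with $\gamma=0$ and $\eta=-1/2$. Each application calls for winning procedures only in frames with smaller $s+t$. Each request yields excess at least $1/2$.

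*Case 1: $s=k$ or $s\ge7k/3$.* Then $s-k$ is $0$ or at least $4k/3$. Request two disjoint sets of size $k$. This forces more than $k$ servers, which is impossible.

*Case 2: $4k/3\le s<2k$.* Put $u=2k-s$, so $2u\le s$. Sets of size $u$ can be requested. We maintain a trap in a set $D$ with $|D|\le s$, starting with the empty trap, and repeatedly raise its excess by at least $1/2$.

Request a set $D'$ of size $u$ disjoint from $D$. If $|D|+u\le s$, unite the two traps. Otherwise request a set $C\subseteq D\cup D'$ of size $u$ with $|D\cup C|=s$, and apply Lemma 5(a). If the trap in $D\cup C$ has positive excess, we win by Lemma 4(a). If not, continue with the trap in $D'\cup C$. It has size at most $2u\le s$, and its excess exceeds that of the old trap by at least $1$.

Excess is at most $k$, so only finitely many rounds can be completed.

*Case 3: $s=2k+b$ with $0\le b<k/3$.* Request a set of size $k-b$, using slack $k$. Apply Lemma 5(b) with $x$ and $y$ as equal as possible. One resulting trap has positive excess and size at most $\lceil k/2\rceil$. Giving it up leaves slack at least $4k/3$, except that for $k=1$ it may leave slack $k$. Lemma 4(a) applies. ∎

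### 5.3 Success Probability $\frac13<p\le\frac12$

**Theorem 2** *There are constants $c>0$ and $k_0$ such that, for each $p\in(1/3,1/2]$, some $\mathcal L\in\mathbf{Prob}^p\mathbf{TxtEx}$ satisfies*

$$(\forall k\ge k_0)(\forall l\le k/p+ck^{1/5})(\forall a\in N)\,[\mathcal L\notin\mathbf{Team}^k_l\mathbf{TxtEx}^a].$$

We first descend to a frame in which small sets can be requested. In that frame we accumulate rounding errors.

**Lemma 7** *Let $k$ be divisible by $6$, let $\eta\ge0$, and let $1\le u\le k/2$. Suppose we can win in frames with slack $2k-u$ and advantage at most $64\eta$. Then we can win in frames with slack in $[2k,4k]$ and advantage at most $\eta$.*

PROOF. Write the slack as $2k+b$. By Lemmas 4 and 6, a set of size $d$ can be requested if $b+d=k$ or $b+d\ge4k/3$. Also, we win if a trap of size at most $2k/3+b$ has excess greater than $\eta$.

Consequently, whenever $y\le2k/3+b$ in Lemma 5(b), we can *shrink* the given trap to size $x$ while losing at most $3\eta$ of excess.

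We force a trap of size $b$ and excess at least $-7\eta$ as follows.

* If $b\ge2k/3$, request a set of size $b$.
* If $k/2\le b<2k/3$, put $d=k-b$, so $d\le b\le2d$. Request disjoint sets $D,D'$ of size $d$. Then request $C\subseteq D\cup D'$ of size $d$ with $|D\cup C|=b$. Since $|D'\cup C|\le k\le2k/3+b$, Lemma 5(a) gives either a win or excess at least $-4\eta$ in $D\cup C$.
* If $k/6\le b<k/2$, request a set of size $d=\max(3b,4k/3-b)\le k+b$, and shrink it to size $b$. Here $y=d-3b\le2k/3$.
* If $b<k/6$, request a set of size $k-b$. Shrink it to size $k/2$ and then to size $b$. Both times $y=k/2-3b$.

Descend with this trap to a frame of slack $2k$ and advantage at most $8\eta$. There, request a set of size $k$, and shrink it to size $k/2$ and then to size $u$. Its excess is at least $-56\eta$. A second descent reaches the frame in the hypothesis. ∎

**Lemma 8** *Let $E\ge1$ be an integer, let $u=26000E^2$, and suppose $k\ge177Eu^2$. We can win in frames with slack $2k-u$ and advantage at most $E$.*

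PROOF. Any set of size $u$ can be requested with $q=u/2-E$ servers. Put $R=\lfloor2k/u\rfloor\ge354Eu$. Request disjoint *pieces* $P_1,\dots,P_R$ of size $u$. The members of $Z$ that serve no piece form the *pool*, of size $k-Rq\le u/2+RE\le2RE$.

At this point call all slots and machines *unused*. Each later request will consist of $u$ unused slots from the pieces. Afterwards its slots and servers are called *used*.

Let $U$ be the set of used slots. By induction, used machines are trapped in $U$, and unused servers of $P_i$ are trapped in $P_i\cup U$. So each server of a later request is an unused pool member or an unused server of a piece that the request meets.

Define the imbalance of $P_i$ by

$$z_i=(\text{number of its used servers})-\tfrac12(\text{number of its used slots}).$$

If ever $\sum_i\max(z_i,0)>4RE$, we can win as follows. Let $v$ be the number of unused slots in pieces of positive imbalance. Request $\lfloor v/u\rfloor$ disjoint sets of these slots. This forces at least $\lfloor v/u\rfloor q\ge v/2-2RE$ servers. But at most $v/2-\sum_i\max(z_i,0)+2RE$ are available. We therefore assume $\sum_i\max(z_i,0)\le4RE$ throughout.

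Play $\lfloor R/4\rfloor$ rounds. In each, choose $u$ pieces that still have unused slots and share one imbalance $z$ with $|z|\le44E$. Request a set consisting of one unused slot from each.

We check that this choice is possible. A round that uses $j$ pool members lowers $\sum_i z_i$ by $E+j$. The total decrease over all rounds is at most $3RE$, so always

$$\sum_i|z_i|\le11RE.\tag{1}$$

Thus at most $R/4$ pieces have $|z_i|>44E$. At most $R/4$ pieces have run out of slots. At least $R/2\ge177Eu$ pieces remain, and their imbalances take at most $177E$ values. Some $u$ of them agree.

Let $\psi$ be the convex function equal to $z^2$ for $|z|\le45E$ and continued along its tangents outside that interval. For $|z|\le44E$ and $|\delta|\ge1/2$, convexity gives

$$\psi(z+\delta)\ge\psi(z)+2z\delta+1/4.$$

In a round, each chosen imbalance changes by an integer minus $1/2$, and the changes add up to $-(E+j)$. So $\sum_i\psi(z_i)$ rises by at least $u/4-88E(E+j)$. There are at least $R/5$ rounds, so at the end

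$$\sum_i\psi(z_i)\ge Ru/20-264RE^2=1036RE^2.$$

But $\psi(z)\le90E|z|$, so (1) bounds this sum by $990RE^2$. We have forced something impossible. ∎

PROOF OF THEOREM 2. Put $k'=6\lfloor k/6\rfloor$ and $n=\lfloor2k'/p\rfloor$. It suffices to leave fewer than $k'$ machines successful, so we use the parameters $(k',n,l)$.

The first frame has slack in $[2k',4k']$. Its advantage is at most $\eta=\max(1,\lceil l-n/2\rceil)\le ck^{1/5}+17$. Put $E=64\eta$. For a sufficiently small absolute $c$ and sufficiently large $k_0$, we have $k'\ge177\cdot26000^2E^5$. Lemmas 7 and 8 give a winning construction, and Lemma 2 gives the class. ∎

### 5.4 Success Probability $p\le\frac13$

**Theorem 3** *(a) If $n\ge6k$ and $l\le\frac n{2k}\big(k+\sqrt k/400\big)$, then*

$$\mathbf{Team}^{2k}_n\mathbf{TxtEx}-\bigcup_{a\in N}\mathbf{Team}^k_l\mathbf{TxtEx}^a\ne\emptyset.$$

*(b) For each $p\in(0,1/3]$, some $\mathcal L\in\mathbf{Prob}^p\mathbf{TxtEx}$ lies outside $\mathbf{Team}^k_l\mathbf{TxtEx}^a$ for all $k\ge1$, all $a\in N$, and all $l\le\frac{\lfloor2k/p\rfloor}{2k}\big(k+\sqrt k/400\big)$.*

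**Corollary 2** *For every integer $r\ge3$,*

$$\mathbf{Prob}^{1/r}\mathbf{TxtEx}-\bigcup_{k\ge1,\ a\in N}\mathbf{Team}^k_{rk+\lfloor r\sqrt k/400\rfloor}\mathbf{TxtEx}^a\neq\emptyset.$$

The idea is to make machines converge in about $\sqrt k$ successive groups, each of size about $\sqrt k$. When the corresponding slots are divided evenly into two halves, every initial sequence of groups must divide almost evenly too. Otherwise we return to the frame in which only those groups had converged, and win there. So each single group must divide almost evenly. We then choose the halves so that most of one group is confined to one of them.

**Lemma 9** *Let $E=\lfloor\sqrt k/44\rfloor$, let $s_0\ge0$, and let $\gamma$ be a multiple of $1/2$. If every slack at least $s_0$ is $\gamma$-good, then every slack at least $s_0+8k/3$ is $(\gamma+E+1/2)$-good.*

PROOF. Let $\Phi_0$ be a frame with slack $s\ge s_0+8k/3$ and advantage at most $\gamma+E$.

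If $E=0$, request the $2k$ active slots one at a time. Each gets its own server, which is impossible.

Suppose $E\ge1$. Put $w=37E$ and $R=16E+1$, so that $wR\le629E^2\le k/3$. We build nested frames $\Phi_1,\dots,\Phi_R$, writing $A_j$ and $Z_j$ for the components of $\Phi_j$. The frame $\Phi_j$ will have slack $s-2wj\ge s_0+2k$ and advantage at most $\gamma+2E$. Thus the slack conditions of Lemma 4 hold for every set in each of these frames.

Call a trap *decisive* if it has excess greater than $E$ in $\Phi_0$, or greater than $2E$ in some $\Phi_j$ with $j\ge1$. Whenever we find one, we halt the deeper procedures, return to its frame, and win by Lemma 4(a). It suffices to force a decisive trap.

*Step 1: building the frames.* Choose disjoint sets $P_1,\dots,P_R\subseteq A_0$ of size $2w$. Put $h_1=w-E$, and $h_j=w$ for $j\ge2$.

In $\Phi_{j-1}$, enumerate a new marker $x_j$ into the slots of $A_{j-1}-P_j$. Choose a set $Q_j\subseteq Z_0\cap Z_{j-1}$ of $h_j$ machines that do not hold $x_j$. Descend with $(P_j,Q_j)$ to obtain $\Phi_j$. If a member of $Q_j$ comes to hold $x_j$, abort this descent and choose $Q_j$ again. This happens only finitely often for a given $x_j$, so Lemma 3 gives soundness.

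If no choice of $Q_j$ is possible, fewer than $h_1+\dots+h_j=wj-E$ members of $Z_0$ lack $x_j$. The others are trapped, in $\Phi_0$, in the set $A_0-(P_1\cup\dots\cup P_j)$ of size $2k-2wj$. That trap is decisive.

Let $G_j$ be the $2w$ slots and $H_j$ the $h_j$ machines brought in by the $j$-th descent. Put $H=H_1\cup\dots\cup H_R$. Then $|H|=wR-E$ and $H\subseteq Z_R\subseteq Z_0\cup H$.

*Step 2: requesting columns.* In $\Phi_R$, partition $G_1\cup\dots\cup G_R$ into $2w$ *columns*, each containing one slot from every $G_j$. Request all columns. There are at least $2w(R/2-2E)=wR-4wE$ servers.

The markers of these requests lie in no slot of $A_0$. So the servers belonging to $Z_0$ are trapped in $\emptyset$ in $\Phi_0$. More than $E$ of them would form a decisive trap. Otherwise, at most $4wE$ members of $H$ serve no column.

Choose $j\in\{2,\dots,R\}$ such that at most $4wE/(R-1)=w/4$ members of $H_j$ serve no column.

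*Step 3: requesting two halves.* Members of $H_j$ serve at most $w$ columns. Let $U$ be a union of $w$ columns that includes all of these, and let $V$ be the union of the other $w$ columns. Request $U$ and then $V$. A member of $H_j$ that served a column is trapped in $U$. Hence

$$\text{at most }w/4\text{ members of }H_j\text{ serve }V.\tag{2}$$

The two requests have at least $wR-4E$ servers in all. As in Step 2, we may assume that at most $E$ of them lie in $Z_0$. Then at most $4E$ members of $H$ serve neither $U$ nor $V$.

For $i\ge1$, let $u_i$ and $v_i$ count the members of $H_1\cup\dots\cup H_i$ serving $U$ and $V$ respectively. In $\Phi_i$, these machines are trapped in $U\cap A_i$ and $V\cap A_i$, each of size $wi$. If none of these traps is decisive, then $u_i,v_i\le wi/2+2E$ for all $i\ge1$. It follows that

$$v_j\ge(wj-E)-4E-u_j\ge wj/2-7E,$$

and so

$$v_j-v_{j-1}\ge w/2-9E>w/4.$$

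This contradicts (2). Therefore one of the traps is decisive. ∎

PROOF OF THEOREM 3. By Lemmas 6 and 9, for each $j\in N$ every slack at least $4k/3+8jk/3$ is $j(E+1/2)$-good. Also $E+1/2\ge\sqrt k/88$.

Put $\rho=n/(2k)\ge3$ and $j=\lfloor(3\rho-5)/4\rfloor\ge1$. Then $n-2k\ge4k/3+8jk/3$, and $\rho<(4j+9)/3\le13j/3$. The advantage of the first frame satisfies

$$l-n/2\le\frac{\rho\sqrt k}{400}<\frac{3\rho}{13}\cdot\frac{\sqrt k}{88}<j(E+1/2).$$

So there is a winning construction. Both parts follow from Lemma 2, with $n=\lfloor2k/p\rfloor$ in part (b). ∎

### 5.5 Teams with Finitely Many Anomalies

Jain and Sharma ask whether $\mathbf{Team}^j_{jr}\mathbf{TxtEx}\not\subseteq\mathbf{Team}^i_{ir}\mathbf{TxtEx}^*$ whenever $r\ge2$ and $j$ is even and does not divide $i$. The next theorem refutes this with $r=2$, $j=4$, $i=2$. It also shows that $a=*$ cannot be admitted in Theorem 2: at $p=1/2$, copies of the four machines give success ratio $1/2$ for every even $k$.

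**Theorem 4** *If $m/n>12/25$, then $\mathbf{Team}^m_n\mathbf{TxtEx}\subseteq\mathbf{Team}^2_4\mathbf{TxtEx}^*$.*

Together with Theorem 1, this gives the following.

**Corollary 3** *If $p>12/25$, then $\mathbf{Prob}^p\mathbf{TxtEx}\subseteq\mathbf{Team}^2_4\mathbf{TxtEx}^*$.*

PROOF OF THEOREM 4. Adding machines if necessary, assume $s_0=n-m$ satisfies $m\le s_0<13m/12$. We describe a tree of possible histories of the given team and move tokens down it. Each token will become a grammar.

*Nodes.* A node consists of a sequence $\sigma$, a set $A$ of at most $m$ *live* machines, a disjoint set $D$ of *dead* machines, and a grammar $g_i$ for each $i\in A\cup D$. Its *slack* is $s_0-|D|$. It is *full* if $|A|=m$.

A node is *valid* for $L$ if $\sigma$ stabilizes each $i\in A\cup D$ on $L$ with conjecture $g_i$, and $W_{g_i}\ne L$ for all $i\in D$.

Suppose the team identifies $L$. Any sequence with content in $L$ has an extension that stabilizes as many machines as possible on $L$. That extension can be continued to a text for $L$ on which all other machines diverge. So at least $m$ of the stabilized machines are correct. This proves:

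(F) A valid node has nonnegative slack, and some extension of its sequence stabilizes, on $L$, $m-|A|$ machines outside $A\cup D$.

There are two kinds of *event* at a node with $A\neq\emptyset$.

* A *split* is a number $x$ belonging to some but not all $W_{g_i}$, $i\in A$. It divides $A$ into two nonempty parts. Each of the two children keeps one part live and moves the other to $D$.
* A *refill*, possible when $|A|<m$, is an extension $\sigma'$ of $\sigma$ together with $m-|A|$ machines outside $A\cup D$. The sequence $\sigma'$ must stabilize these machines on every $W_{g_i}$, $i\in A$. The single child has sequence $\sigma'$ and adds the machines to $A$, with their conjectures on $\sigma'$.

Both conditions are decidable with the halting problem as oracle. The event of a node is the first one found by a fixed search, if any.

*Tokens.* For $s\ge0$, let $\ell(s)$ be $0$ if $s<m/2$, $1$ if $m/2\le s<2m/3$, and $2$ otherwise.

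Consider a full node of slack $s\ge0$. A node with $c$ live machines reached from it by splits has slack $s-m+c$. Put

$$\nu(c)=2-\ell(s)+\ell(s-m+c)$$

if that slack is nonnegative, and $\nu(c)=0$ otherwise. Let $\nu^*(c)$ be the maximum of $\sum_i\nu(c_i)$ over partitions $c=\sum_i c_i$ into positive integers. Since $s<13m/12$, we have:

| $\ell(s)$ | $\nu(c)\ge1$ requires | $\nu(c)=2$ requires |
|---|---|---|
| 2 | $c>5m/12$ | $c>7m/12$ |
| 1 | $c>m/3$ | $c>5m/6$ |
| 0 | $c>m/2$ | $c>m/2$ |

Hence $\nu^*(m)=2$.

The root is a full node with $D=\emptyset$. Its live machines are called *original*, and two *root tokens* are created there. Each node carries $\nu^*(c)$ tokens.

At a split, the children receive their tokens from the parent, which is possible because $\nu^*$ is superadditive. At a refill with slack $s'\ge0$, we pass on $\nu(c)$ tokens and create $2-\nu(c)=\ell(s)-\ell(s')$ new ones. Tokens not passed on are dropped.

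Choices follow a fixed rule, subject to two requirements at a node carrying a root token and a later token.

* If only one token is passed on, it is the later token.
* If the tokens go to different children, the root token goes to a child in which at least half of the non-original members of $A\cup D$ are dead. Such a child exists, because each machine is dead in at least one child.

*Claim.* Every node carrying a token has a live machine that was also live where the token was created.

Call such a machine an *anchor*. A later token is created at a full node of slack less than $m$, and tokens occur only at nonnegative slack. So later tokens have anchors.

A root token has an anchor at every node of slack at least $m/12$, since there $|D|<m$. Let $v$ be the last full node on its path with slack $s\ge m/2$. If $\ell(s)=2$, the token never reaches slack below $m/2$.

If $\ell(s)=1$, the other token at $v$ is a later token, because a root token was dropped when $\ell$ fell to $1$. Nodes reached from $v$ by splits and carrying both tokens have $c>2m/3$, and hence slack above $m/6$. A refill at slack below $m/2$ passes on only one token. So the root token leaves these nodes only by being separated from the later token at a split.

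At that split, at least $(s_0-s)/2>m/6$ non-original machines are dead in its child. At every subsequent node of nonnegative slack, fewer than $s_0-m/6<m$ originals are dead. This proves the claim. The argument used only the rules for moving machines and tokens, so it also holds for events computed with an incorrect oracle.

*The grammar of a token.* At stage $z$, trace the token's path from the node where it was created. Run the searches for $z$ steps, using the stage-$z$ approximation to the halting problem. At the last node reached that carries the token, choose an anchor $i$ and enumerate $W_{g_i,z}$.

Suppose the token's true path ends at a node $v$ whose live grammars all enumerate $L$. For large $z$, the traced path passes through $v$. Dead machines never become live, so the chosen anchor is live at $v$. Thus the token enumerates a finite variant of $L$.

*The four learners.* Let $T$ be a text for a language $L$ identified by the team. With oracle $T'$, find a root valid for $L$. At each node, search in parallel for its event and for witnesses that all its live grammars differ from $L$.

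On finding a split, go to the child that agrees with $L$ on $x$. That child is valid. On finding a refill, go to the child if it is valid, which $T'$ can decide. If it is not valid, no live grammar enumerates $L$.

If all live grammars are found to be wrong, declare their machines dead. Use (F) to find a valid full node, and create two new tokens there. The slack has then fallen by $m$ since the last full node. So that node had slack at least $m$, and only the root tokens had been created. The new slack is below $m/12$, so no further tokens will be created.

If this never happens, the number of later tokens equals the total decrease of $\ell$, which is at most $2$. In either case at most four tokens are created along the path.

The path is finite, since every split enlarges $D$ and two refills cannot be consecutive. Its last node has no event and has a correct live grammar. There is no split, so all its live grammars enumerate $L$. There is no refill, so by (F) it is full. Its two tokens therefore enumerate finite variants of $L$.

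By the limit lemma, for $j=1,\dots,4$ there is a machine that converges to the grammar of the $j$-th token whenever that token is created. At least two of these machines $\mathbf{TxtEx}^*$-identify $T$. ∎

## 6 Conclusions

For each success probability $p\le1/2$, a team with $k$ successful members needs $k^{\Theta(1)}$ machines beyond $k/p$ to replace a probabilistic language learner. The lower bounds hold against any fixed number of anomalies. At probability $1/2$, allowing finitely many anomalies removes the gap.

The exact exponent remains open. Our bounds place it between $1/2$ and $2/3$ for $p\le1/3$, and between $1/5$ and $2/3$ for $1/3<p\le1/2$. We also leave open whether finitely many anomalies remove the gap at probability $1/r$ for $r\ge3$.
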